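# On the Optimal Regret of Nonstochastic Bandits with Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonstochastic bandit problem with $K$ arms and $T$ rounds in which a strongly observable graph specifies the losses revealed by each arm. For undirected graphs with independence number $\alpha$, the optimal regret is known to be of order $\sqrt{\alpha T\ln(eK/\alpha)}$. The known upper bounds in terms of $\alpha$ for directed graphs contain a second logarithm. We show that this logarithm is necessary: for $T\ge K$, the optimal regret over directed graphs is of order $\sqrt{\alpha T}\,\ln(eK/\alpha)$. In particular, it is of order $\sqrt T\ln K$ under one-sided feedback. More generally, we determine the optimal regret up to universal constants for all values of $T$, $K$, $\alpha$ and the size of the largest acyclic induced subgraph. We do this for both fixed and time-varying graphs, and show that their rates differ.

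## 1 Introduction

In many sequential decision problems, taking an action also reveals how some other actions would have performed. Mannor and Shamir (2011) described such side observations by a *feedback graph*, in which an edge from $i$ to $j$ means that playing arm $i$ reveals the loss of arm $j$. The complete graph gives prediction with expert advice, and the graph with only self-loops gives the multi-armed bandit problem.

We consider this problem with $K\ge2$ arms, an arbitrary loss sequence of length $T$, and a directed graph. The learner aims to minimize its regret with respect to the best fixed arm. Two graph parameters appear in the known bounds. One is the independence number $\alpha$. The other is the size $m$ of the largest acyclic induced subgraph. They coincide for undirected graphs, while a directed graph can have $\alpha=1$ and $m=K$.

Feedback is often directed in applications. A seller who posts a reserve price in an auction can compute the revenue of every higher reserve price. A retailer who stocks some quantity can compute the profit of every smaller quantity. These are examples of *one-sided feedback*, where playing $i$ reveals the losses of all arms $j\ge i$.

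For undirected graphs, Eldowa et al. (2023) proved an $O(\sqrt{\alpha T\ln(eK/\alpha)})$ regret bound, and Chen et al. (2024) proved a matching lower bound. For directed strongly observable graphs, Alon et al. (2015) obtained $O(\sqrt{\alpha T}\ln(KT))$, Zimmert and Lattimore (2019) obtained $O(\sqrt{\alpha T\ln^3K})$, and Dann et al. (2023) obtained $O(\sqrt{\alpha T}\ln K)$. We know of no earlier lower bound that exceeds the undirected rate. It has therefore been open whether the direction of the edges has a price. For one-sided feedback, these results place the optimal regret between $\sqrt{T\ln K}$ and $\sqrt T\ln K$.

In this work, we show that direction has a price and determine it up to constant factors.

### 1.1 Summary of our contributions

For integers $1\le\alpha\le m\le K$, let

$$
\lambda=\ln\frac{eK}{\alpha},\qquad \tau=\max\Big\{1,\frac{T}{\alpha\lambda}\Big\}.
$$

We show that the minimax regret over strongly observable graphs with parameters at most $\alpha$ and $m$ is

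$$
\Theta\Big(\min\big\{T,\sqrt{\alpha T\lambda\mu}\big\}\Big). \tag{1}
$$

Here $\mu=\mu_{\rm fix}$ for a fixed graph and $\mu=\mu_{\rm var}$ for time-varying graphs, where

$$
\mu_{\rm fix}=\min\Big\{\ln\frac{em}{\alpha},\ \ln(e\tau)\Big\},\qquad
\mu_{\rm var}=\min\Big\{\frac m\alpha,\ \lambda,\ \ln(e\tau)\Big\}.
$$

The constants are universal, and there is no condition on $T$. For $m=\alpha$ we have $\mu=1$, which recovers the undirected rate. The formula has three further consequences.

- **Directed graphs are harder.** For $T\ge K$ and unrestricted $m$, the rate is $\sqrt{\alpha T}\ln(eK/\alpha)$. This raises the best known lower bound by a factor of $\sqrt{\ln(eK/\alpha)}$. For $\alpha=1$, one-sided feedback attains this rate.
- **On a fixed graph, $m/\alpha$ enters only logarithmically.** Earlier bounds involving $m$ grow as $\sqrt m$. We obtain the logarithmic dependence with a new follow-the-regularized-leader (FTRL) algorithm.
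- **Time-varying graphs are harder than fixed graphs.** For $\alpha=1$, $m=\lfloor\ln K\rfloor$ and $T\ge K$, the rate is $\sqrt{T\ln K\ln\ln K}$ for a fixed graph and $\sqrt T\ln K$ for time-varying graphs.

The lower bound uses a nonstationary instance in which each group of arms has a deadline. The advantage of the best arm and the cost of observing it both grow as its deadline approaches.

### 1.2 Related work

Mannor and Shamir (2011) proved an $\Omega(\sqrt{\alpha T})$ lower bound for large $T$. Alon et al. (2017) proved an $O(\sqrt{mT\ln K})$ upper bound for directed graphs with self-loops. Alon et al. (2015) introduced strong observability and classified all feedback graphs up to logarithmic factors. Kocák and Carpentier (2023) gave rates for individual graphs and all horizons, again up to logarithmic factors.

Tsallis entropy regularization for bandits goes back to Audibert and Bubeck (2009). Zimmert and Lattimore (2019) applied it to feedback graphs, and we use a shifted form of their estimator for arms without self-loops. Tuning the Tsallis exponent to $\ln(K/\alpha)$ is the idea of Eldowa et al. (2023), who also discuss directed graphs. Implicit exploration is due to Kocák et al. (2014). Our first algorithm combines these known ingredients, and we claim no novelty for an upper bound with two logarithms as such.

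Our second algorithm changes individual learning rates when a probability becomes small. Agarwal et al. (2017) use such a trigger to increase the rate of a single coordinate. We instead decrease the rates of an entire in-neighborhood.

The lower bound of Chen et al. (2024) uses a disjoint union of cliques. Chase et al. (2025) similarly hide a good expert in one of several groups. We also hide the best arm in a group, and we analyze this with the classical second-moment method for mixtures (Ingster and Suslina, 2003). The new element is the schedule of deadlines, which produces the second logarithm.

Cesa-Bianchi et al. (2017) studied one-sided feedback with nonstochastic losses. For i.i.d. losses, Zhao and Chen (2019) obtained $O(\sqrt{T\ln(KT)})$ regret. At $T=K$, our lower bound therefore also separates the nonstochastic problem from the stochastic one.

### 1.3 Organization of the paper

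The model is defined in Section 2. The two algorithms and their guarantees are in Section 3, and the matching lower bounds are in Section 4. Section 5 concludes. All proofs are given in the Appendix.

## 2 Problem formulation

Let $\mathcal A=\{1,\dots,K\}$ be the set of arms, with $K\ge2$. A feedback graph $G$ is a directed graph on $\mathcal A$ that may have self-loops. We write $\mathcal N(i)$ for the set of arms with an edge to $i$, and $\mathcal L$ for the set of arms with a self-loop. The graph is *strongly observable* if $\mathcal N(i)=\mathcal A\setminus\{i\}$ for every $i\notin\mathcal L$.

The independence number $\alpha(G)$ is the largest size of a set with no edge between two distinct members. The number $\operatorname{mas}(G)$ is the largest size of a set whose induced subgraph has no directed cycle other than self-loops. A pair of opposite edges counts as a cycle. For integers $1\le\alpha\le m\le K$, let $\mathcal G(K,\alpha,m)$ be the class of strongly observable graphs with $\alpha(G)\le\alpha$ and $\operatorname{mas}(G)\le m$.

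An oblivious adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and graphs $G_1,\dots,G_T\in\mathcal G(K,\alpha,m)$. In round $t$, the learner draws an arm $I_t$. It then observes $\ell_t(i)$ for each $i$ such that $I_t\in\mathcal N_t(i)$, where the subscript refers to $G_t$. The *regret* is

$$
R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-\min_{i\in\mathcal A}\sum_{t=1}^T\ell_t(i).
$$

The learner knows $T$, $K$, $\alpha$ and $m$. In the *fixed* setting, all $G_t$ equal one graph that is known to the learner. In the *time-varying* setting, $G_t$ is disclosed after round $t$. Our lower bound for that setting holds even if all the graphs are known in advance.

**Additional notation.** Let $\mathcal P$ be the set of distributions on $\mathcal A$, and write $p(S)=\sum_{i\in S}p(i)$. Let $H_g=\sum_{d=1}^g1/d$. The quantities $\lambda$, $\tau$, $\mu_{\rm fix}$ and $\mu_{\rm var}$ are those of Section 1.1. They satisfy $1\le\mu_{\rm fix}\le\mu_{\rm var}\le\lambda$.

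## 3 Algorithms and regret upper bounds

We present one algorithm for each setting. With $\mu$ the value for that setting, both algorithms use

$$
r=1+\lambda,\qquad q=1-\frac1r,\qquad \gamma=\frac1{\alpha\tau},\qquad
\eta=\sqrt{\frac{rK^{1/r}}{31\,\alpha^q\mu T}}.
$$

Note that $2\le r\le2\lambda$ and $1/2\le q<1$.

Let $h(y)=r(y^q-y)$. For cumulative loss estimates $L\in\mathbb R^K$ and weights $w\in[1,\infty)^K$, the *FTRL distribution* is

$$
p_{L,w}=\operatorname*{argmin}_{p\in\mathcal P}\Big\{\langle L,p\rangle-\frac1\eta\sum_{i}w(i)h(p(i))\Big\}. \tag{2}
$$

This minimizer is unique, and all its coordinates are positive because $h'(0+)=\infty$.

### 3.1 A follow-the-regularized-leader algorithm for time-varying graphs

The first algorithm keeps all weights equal to one and starts with $L=0$. In round $t$, it draws $I_t$ from $p_t=p_{L,w}$ and computes

$$
Z_t(i)=p_t(\mathcal N_t(i))+\gamma,\qquad
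y_t(i)=\frac{\ell_t(i)\,\mathbb I\{I_t\in\mathcal N_t(i)\}}{Z_t(i)}.
$$

Call an arm $j$ *exceptional* in round $t$ if $j\notin\mathcal L_t$ and $p_t(j)>1/2$. At most one arm is exceptional. If there is none, the algorithm sets $\hat\ell_t=y_t$. If $j$ is exceptional, it sets

$$
\hat\ell_t(j)=1,\qquad \hat\ell_t(i)=y_t(i)+Y_t\ \ (i\ne j),\qquad
Y_t=\frac{(1-\ell_t(j))\,\mathbb I\{I_t\ne j\}}{1-p_t(j)}.
$$

It then adds $\hat\ell_t$ to $L$.

#### 3.1.1 Regret upper bound

**Theorem 3.1.** *In the time-varying setting, this algorithm satisfies*

$$
R_T\le94\sqrt{\alpha T\lambda\mu_{\rm var}}.
$$

The proof uses two lemmas. We state them for changing weights, since the second algorithm needs this.

A *raise* of a set $S$ adds $1/r$ to $w(i)$ for every $i\in S$. Its *cost* is $\sum_{i\in S}p(i)^q$, where $p$ is the FTRL distribution just before the raise. Let $w_t$ be the weights used to draw $I_t$, and define

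$$
U_t=\sum_{i\in\mathcal L_t}\frac{p_t(i)}{Z_t(i)},\qquad
V_t=\sum_{i\in\mathcal L_t}\frac{p_t(i)^{2-q}}{w_t(i)Z_t(i)}.
$$

**Lemma 3.2.** *Suppose that the weights start at one, and that finitely many raises, determined by the past, are made before each round. If their total cost is always at most $C$, then*

$$
R_T\le\frac{rK^{1/r}+2C}{\eta}+\eta\sum_{t=1}^T\mathbb E[2V_t+7]+\gamma\sum_{t=1}^T\mathbb E[U_t+2].
$$

**Lemma 3.3.** *In every round, $U_t\le6\alpha\ln(e\tau)$ and $V_t\le17\alpha^q\mu_{\rm var}$. If in addition*

$$
\frac1{w_t(i)}\le\frac32\big(mZ_t(i)\big)^{1/4}\quad\text{for all }i\in\mathcal L_t, \tag{3}
$$

*then $V_t\le43\alpha^q\mu_{\rm fix}$.*

To prove Lemma 3.3, we split the arms into dyadic scales according to their observation probabilities. Each scale contributes $O(\alpha^q)$ to $V_t$, and $\mu$ counts the scales that matter. Under condition (3), the contributions of the scales below $1/m$ decay geometrically.

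### 3.2 A marking follow-the-regularized-leader algorithm for a fixed graph

The second algorithm enforces (3). It uses the thresholds

$$
x_k=\frac1m\Big(1+\frac kr\Big)^{-4},\qquad k=1,2,\dots,
$$

and keeps a set $\mathcal M_k$ of marked arms for each level $k$. When an arm that is unmarked at level $k$ becomes poorly observed, the algorithm marks its whole in-neighborhood at that level. Each new mark increases the weight of the marked arm.

> **Algorithm 1: Marking FTRL (MFTRL)**
>
> **Input:** a graph $G\in\mathcal G(K,\alpha,m)$ and the parameters $r,q,\gamma,\eta$.
>
> **Initialization:** $L=0$, $w\equiv1$, and $\mathcal M_k=\emptyset$ for all $k$.
>
> For $t=1,\dots,T$:
>
> 1. While there are $k\ge1$ and $v\in\mathcal L\setminus\mathcal M_k$ with $p_{L,w}(\mathcal N(v))+\gamma\le x_k$: pick such a pair, raise $S=\mathcal N(v)\setminus\mathcal M_k$, add $S$ to $\mathcal M_k$, and recompute $p_{L,w}$.
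> 2. Draw $I_t$ from $p_t=p_{L,w}$.
> 3. Compute $\hat\ell_t$ as in Section 3.1 and add it to $L$.

#### 3.2.1 Regret upper bound

**Theorem 3.4.** *In the fixed setting, MFTRL satisfies*

$$
R_T\le94\sqrt{\alpha T\lambda\mu_{\rm fix}}.
$$

The theorem follows from the two preceding lemmas and the next one.

**Lemma 3.5.** *MFTRL makes at most $mr\tau^{1/4}$ raises over the whole run, and their total cost is at most $rK^{1/r}$. Condition (3) holds in every round.*

The main observation is that the arms that trigger any one level form an acyclic set. Each level is therefore triggered at most $m$ times, however long the horizon is. This is the only step that needs the graph to be fixed.

## 4 Regret lower bounds

We now show that both upper bounds are tight.

**Theorem 4.1.** *There is a universal constant $c>0$ such that the following holds for all $T\ge1$, $K\ge2$ and $1\le\alpha\le m\le K$.*

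1. *There is a graph in $\mathcal G(K,\alpha,m)$ on which every algorithm has worst-case regret at least $c\min\{T,\sqrt{\alpha T\lambda\mu_{\rm fix}}\}$.*
2. *There is a sequence of graphs in $\mathcal G(K,\alpha,m)$ on which every algorithm has worst-case regret at least $c\min\{T,\sqrt{\alpha T\lambda\mu_{\rm var}}\}$.*

*These graphs have all self-loops and independence number exactly $\alpha$.*

Together with Section 3 and the trivial bound $R_T\le T$, this proves (1). The theorem rests on the following lemma.

**Lemma 4.2.** *Let $\alpha\ge1$, $n\ge256$, $1\le J\le T$ and $K>\alpha Jn$ be integers. There are a graph $G$ and a sequence $(G_t)$ of graphs on $K$ arms, all with every self-loop and independence number $\alpha$, such that*

$$
\operatorname{mas}(G)\le\alpha J,\qquad \operatorname{mas}(G_t)\le\alpha(1+\log_2J).
$$

*On $G$, and also on $(G_t)$, every algorithm has worst-case regret at least*

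$$
\frac1{601}\min\Big\{\frac{TH_J}{J},\ \sqrt{\alpha TH_J\ln n}\Big\}.
$$

We sketch the construction. There are $\alpha$ chains, each with $J$ groups of $n$ arms. Playing an arm reveals its own group and all later groups of its chain. Time is divided into $J$ epochs, and the deadline of group $g$ is the end of epoch $g$. When a group has $d$ epochs left, its arms have mean loss $1/2+\varepsilon/d$. The exception is one hidden arm, whose mean is $1/2-\varepsilon/d$. Over time, the hidden arm gains about $(T/J)\,\varepsilon\ln J$.

Playing a group with $d$ epochs left costs $\varepsilon/d$. The information it gives, summed over all groups, is of order $\sum_{d'\ge d}(\varepsilon/d')^2\approx\varepsilon^2/d$. Information thus costs about $1/\varepsilon$ per unit at every distance. Finding the hidden arm takes about $\ln n$ units for each of the $\alpha J$ groups. The learner must therefore either pay $\alpha J\ln(n)/\varepsilon$ or miss the gain. Balancing these two quantities gives $\sqrt{\alpha T\ln n\ln J}$.

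**Corollary 4.3.** *Let $T\ge K$. The minimax regret over strongly observable directed graphs with independence number $\alpha$ is $\Theta(\sqrt{\alpha T}\ln(eK/\alpha))$. The minimax regret under one-sided feedback is $\Theta(\sqrt T\ln K)$.*

## 5 Conclusion

We determined the minimax regret for strongly observable directed feedback graphs as a function of $T$, $K$, $\alpha$ and $m$. The second logarithm in earlier upper bounds cannot be removed in general. On a fixed graph, it can be replaced by $\ln(em/\alpha)$.

Some questions remain. First, our rates are worst-case over a class of graphs, and they do not identify the rate of every individual graph. Second, MFTRL takes $\alpha$ and $m$ as inputs, and it would be useful to adapt to both. Third, our lower bound uses unrestricted losses, so it leaves open the exact logarithmic factors for the structured losses of auctions and inventory problems.

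## Appendix

### A.1 Upper bounds

#### A.1.1 An auxiliary lemma

We need two known facts, whose short proofs we include. The first is a weighted Turán-type bound. The second is due to Alon et al. (2017).

**Lemma A.1.** *Let $G\in\mathcal G(K,\alpha,m)$, let $p\in\mathcal P$ have positive coordinates, and write $P(i)=p(\mathcal N(i))$. Then*

1. *$p(\{i\in\mathcal L:P(i)\le x\})\le2\alpha x$ for every $x>0$;*
2. *$\sum_{i\in\mathcal L}p(i)/P(i)\le m$.*

*Proof.* Let $\mathcal O(i)$ be the out-neighborhood of $i$. For any nonempty $S\subseteq\{i\in\mathcal L:P(i)\le x\}$,

$$
\sum_{i\in S}p(i)\,p(\mathcal O(i)\cap S)=\sum_{j\in S}p(j)\,p(\mathcal N(j)\cap S)\le x\,p(S).
$$

Hence some $v\in S$ has $p(\mathcal O(v)\cap S)\le x$. Deleting $\mathcal O(v)\cup\mathcal N(v)$ from $S$ removes $v$ and removes mass at most $2x$. Start from the whole set and repeat until it is empty. The selected arms are independent, so there are at most $\alpha$ steps. This proves the first claim.

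For the second claim, start from $S=\mathcal L$. Select $v\in S$ with the smallest $P(v)$ and delete $\mathcal N(v)$ from $S$. The deleted arms contribute at most $p(\mathcal N(v))/P(v)=1$ to the sum. Repeat until $S$ is empty. No selected arm has an edge to an earlier one, so there are at most $m$ steps. ∎

#### A.1.2 Proof of Lemma 3.2

Let $F_{L,w}$ be the objective in (2), let $\Phi(L,w)$ be its minimum, and write $p=p_{L,w}$. The Bregman divergence of $-h$ is

$$
D(y,x)=h(x)+h'(x)(y-x)-h(y)=x^q+(r-1)x^{q-1}y-ry^q\ge0.
$$

Since $p$ lies in the relative interior of $\mathcal P$, every $u\in\mathcal P$ satisfies

$$
F_{L,w}(u)=\Phi(L,w)+\frac1\eta\sum_iw(i)D(u(i),p(i)). \tag{4}
$$

We bound the change of $\Phi$ under each kind of update.

*Adding a loss vector $z\ge0$.* By (4),

$$
\Phi(L+z,w)-\Phi(L,w)-\langle p,z\rangle
=\min_{u\in\mathcal P}\sum_i\Big[z(i)(u(i)-p(i))+\frac{w(i)}\eta D(u(i),p(i))\Big].
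$$

The terms with $u(i)\ge p(i)$ are nonnegative. For $y<x$, we have $D(y,x)\ge x^{q-2}(x-y)^2/4$, because $-h''(y)=qy^{q-2}$ is decreasing and $q\ge1/2$. Minimizing the resulting quadratics gives

$$
\Phi(L+z,w)-\Phi(L,w)\ge\langle p,z\rangle-\eta\sum_i\frac{p(i)^{2-q}z(i)^2}{w(i)}. \tag{5}
$$

*Raising a set $S$.* Let $w'$ be the new weights. From (4), $w\ge1$ and $h(y)/r\le y^q$, we get

$$
F_{L,w'}(u)\ge\Phi(L,w)-\frac1\eta\sum_{i\in S}\big[u(i)^q-D(u(i),p(i))\big].
$$

For $y=sx$ with $s\ge0$,

$$
y^q-D(y,x)=x^q\big[(r+1)s^q-(r-1)s-1\big].
$$

The bracket is maximized at $s=(1+1/r)^r$, where it equals $s-1<2$. Therefore

$$
\Phi(L,w')-\Phi(L,w)\ge-\frac2\eta\sum_{i\in S}p(i)^q. \tag{6}
$$

*Summing the updates.* The initial value of $\Phi$ is at least $-rK^{1/r}/\eta$, since $\sum_ip(i)^q\le K^{1/r}$. Let $i^*$ be a best arm. As $h(0)=h(1)=0$, the final value of $\Phi$ is at most $\sum_t\hat\ell_t(i^*)$. All the estimates are nonnegative, so (5) and (6) give

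$$
\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i^*)\big)
\le\frac{rK^{1/r}+2C}\eta+\eta\sum_t\sum_i\frac{p_t(i)^{2-q}\hat\ell_t(i)^2}{w_t(i)}. \tag{7}
$$

*Bias.* Let $\mathbb E_t$ denote expectation given the history before $I_t$ is drawn. If $j$ is exceptional, put $c_t=1-\ell_t(j)=\mathbb E_t[Y_t]$. If no arm is exceptional, put $c_t=0$. Then

$$
\mathbb E_t[\hat\ell_t(i)]=c_t+\ell_t(i)-b_t(i),
$$

where $b_t(i)=0$ for an exceptional arm and $b_t(i)=\gamma\ell_t(i)/Z_t(i)$ for every other arm. A non-exceptional arm outside $\mathcal L_t$ has $Z_t(i)\ge1/2$, so $\langle p_t,b_t\rangle\le\gamma(U_t+2)$. Since $b_t(i^*)\ge0$,

$$
\langle p_t,\ell_t\rangle-\ell_t(i^*)\le\mathbb E_t\big[\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i^*)\big]+\gamma(U_t+2). \tag{8}
$$

*Second moment.* We have $\mathbb E_t[y_t(i)^2]\le1/Z_t(i)$, and hence

$$
\sum_{i\text{ not exceptional}}\frac{p_t(i)^{2-q}\,\mathbb E_t[y_t(i)^2]}{w_t(i)}\le V_t+2.
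$$

Suppose that $j$ is exceptional. Its own term in the last sum of (7) is at most one. Also, $\mathbb E_t[Y_t^2]\le1/(1-p_t(j))$, so $\sum_{i\ne j}p_t(i)\mathbb E_t[Y_t^2]\le1$. Using $(a+b)^2\le2a^2+2b^2$, we obtain in all cases

$$
\mathbb E_t\sum_i\frac{p_t(i)^{2-q}\hat\ell_t(i)^2}{w_t(i)}\le1+2(V_t+2)+2=2V_t+7.
$$

Taking expectations in (7) and applying (8) proves the lemma. ∎

#### A.1.3 Proof of Lemma 3.3

We omit the index $t$. Every $i\in\mathcal L$ satisfies $p(i)\le Z(i)$.

The arms with $Z(i)>1/\alpha$ contribute at most $\alpha$ to $U$. They contribute at most $\sum_ip(i)Z(i)^{-q}\le\alpha^q$ to $V$, where the sum is over these arms.

Partition the remaining arms of $\mathcal L$ into the sets

$$
S_j=\{i\in\mathcal L:\ 2^{-j-1}<\alpha Z(i)\le2^{-j}\},\qquad j=0,1,\dots
$$

Since $\alpha Z(i)\ge1/\tau$, the set $S_j$ is empty for $j>\log_2\tau$. Lemma A.1(1) gives $p(S_j)\le2^{1-j}$, so $\sum_{i\in S_j}p(i)/Z(i)\le4\alpha$. It follows that

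$$
U\le\alpha(5+4\log_2\tau)\le6\alpha\ln(e\tau).
$$

For $i\in S_j$, we have $p(i)^{1-q}\le\alpha^{q-1}2^{-j/r}$. Let $\omega_j=\max_{i\in S_j}1/w(i)\le1$, with $\omega_j=0$ if $S_j$ is empty. Then

$$
V\le\alpha^q\Big(1+4\sum_{0\le j\le\log_2\tau}2^{-j/r}\omega_j\Big). \tag{9}
$$

We obtain three bounds on $V$.

- Counting the terms in (9) gives $V\le6\alpha^q\ln(e\tau)$.
- Using $\sum_{j\ge0}2^{-j/r}\le1+r/\ln2\le2r\le4\lambda$ in (9) gives $V\le17\alpha^q\lambda$.
- Using $p(i)^{1-q}\le\alpha^{q-1}$ on $\bigcup_jS_j$ and Lemma A.1(2) gives $V\le\alpha^q+\alpha^{q-1}m\le2\alpha^qm/\alpha$.

Together they show that $V\le17\alpha^q\mu_{\rm var}$.

Under (3), we also have $\omega_j\le\frac32(2^{-j}m/\alpha)^{1/4}$. Splitting the sum at $\lceil\log_2(m/\alpha)\rceil$ gives

$$
\sum_{j\ge0}\omega_j\le\Big\lceil\log_2\frac m\alpha\Big\rceil+\frac{3/2}{1-2^{-1/4}}\le\log_2\frac m\alpha+10.5.
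$$

By (9), $V\le43\alpha^q\ln(em/\alpha)$. Combining this with the first bound above gives $V\le43\alpha^q\mu_{\rm fix}$. ∎

#### A.1.4 Proof of Lemma 3.5

*Number of raises.* Fix a level $k$. Let $v_1,v_2,\dots$ be the arms that trigger it, in order of time, and let $S_1,S_2,\dots$ be the corresponding raised sets.

After $v_a$ triggers the level, all of $\mathcal N(v_a)$ remains in $\mathcal M_k$, including $v_a$ itself. The triggering arms are therefore distinct, and none has an edge to an earlier one. They form an acyclic set, so there are at most $m$ of them.

A level can be triggered only if $x_k\ge\gamma$. This implies $k\le r(m\gamma)^{-1/4}\le r\tau^{1/4}$. The bound on the number of raises follows, and in particular the while loop terminates.

*Total cost.* The sets $S_a$ at level $k$ are disjoint, and each has mass at most $x_k$ just before it is raised. By two applications of Hölder's inequality, the total cost at level $k$ is at most

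$$
\sum_ax_k^q|S_a|^{1-q}\le(mx_k)^qK^{1-q}\le\Big(1+\frac kr\Big)^{-2}K^{1/r}.
$$

The last step uses $q\ge1/2$. Since $\sum_{k\ge1}(1+k/r)^{-2}\le r$, the total cost is at most $rK^{1/r}$.

*Condition (3).* Suppose that $i\in\mathcal L$ is marked at exactly $b$ levels when the loop ends in round $t$. Then $w_t(i)=1+b/r$, and $i$ is unmarked at some level $k\le b+1$. Because the loop has ended,

$$
Z_t(i)>x_k\ge x_{b+1}=\frac1m\Big(w_t(i)+\frac1r\Big)^{-4}\ge\frac1m\Big(\frac32w_t(i)\Big)^{-4}.
$$

Rearranging gives (3). ∎

#### A.1.5 Proofs of Theorems 3.1 and 3.4

For the first algorithm, $C=0$. For MFTRL, Lemma 3.5 gives $C\le rK^{1/r}$ and condition (3). In both cases, Lemma 3.3 yields $2V_t+7\le93\alpha^q\mu$ and $U_t+2\le8\alpha\ln(e\tau)$. Lemma 3.2 then gives

$$
R_T\le\frac{3rK^{1/r}}\eta+93\eta T\alpha^q\mu+\frac{8T\ln(e\tau)}\tau.
$$

We have $K^{1/r}\alpha^q=\alpha(K/\alpha)^{1/r}\le e\alpha$ and $r\le2\lambda$. With our choice of $\eta$, the first two terms sum to

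$$
6\sqrt{31\,rK^{1/r}\alpha^q\mu T}\le78\sqrt{\alpha T\lambda\mu}.
$$

Since $\ln(e\tau)\le2\sqrt\tau$, the last term is at most $16T/\sqrt\tau\le16\sqrt{\alpha T\lambda}$. ∎

### A.2 Lower bounds

#### A.2.1 Proof of Lemma 4.2

Set

$$
B=\Big\lfloor\frac TJ\Big\rfloor,\qquad \theta=\frac{\ln n}{44},\qquad
\varepsilon=\min\Big\{\frac14,\sqrt{\frac{\alpha J\theta}{64BH_J}}\Big\},\qquad W=B\varepsilon H_J.
$$

For $1\le s\le J$, epoch $s$ consists of the rounds $(s-1)B<t\le sB$. Any rounds after $JB$ have zero losses and repeat the last graph, and we ignore them.

**The graphs.** Take disjoint groups $\mathcal A_{a,g}$ of $n$ arms each, for *chains* $a\in\{1,\dots,\alpha\}$ and *indices* $g\in\{1,\dots,J\}$. Call the remaining arms *safe*. There is at least one safe arm. Safe arms belong to no group, but we assign them chain $1$ and index $J$.

For a round $t$ in epoch $s$, define

$$
d_t(g)=\max\{1,g-s+1\},\qquad \rho_t(g)=\lfloor\log_2d_t(g)\rfloor,\qquad \Delta_t(g)=\frac{\varepsilon}{d_t(g)}.
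$$

There are no edges between different chains. Within a chain, an arm of index $g$ has an edge to an arm of index $g'$

- in $G$, if $g\le g'$;
- in $G_t$, if $\rho_t(g)\le\rho_t(g')$.

All self-loops are present, and any two arms of a chain are adjacent. Each graph therefore has independence number $\alpha$.

Two arms of one chain form a cycle in $G$ if they have the same index. They form a cycle in $G_t$ if they have the same value of $\rho_t$. This gives the stated bounds on $\operatorname{mas}$.

Since $\rho_t$ is nondecreasing, $G$ is a subgraph of every $G_t$. An algorithm for $G$ can be run on $(G_t)$ by discarding observations, so it suffices to prove the bound for $(G_t)$.

Fix an algorithm, and let $R$ be its worst-case regret on $(G_t)$. Let $\mathcal F_t$ be generated by all of its internal randomness and its observations through round $t$. Then $I_t$ is $\mathcal F_{t-1}$-measurable. In each round, each group is either fully observed or not observed at all.

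**The losses.** Under each of the following distributions, the losses are Bernoulli variables that are independent across arms and rounds.

- Under $\mathbb P_0$, safe arms have mean $1/2$, and the arms of $\mathcal A_{a,g}$ have mean $1/2+\Delta_t(g)$.
- For $i\in\mathcal A_{a,g}$, the distribution $\mathbb P_i$ differs from $\mathbb P_0$ only at arm $i$. This arm has mean $1/2-\Delta_t(g)$ for $t\le gB$, and mean $1/2$ afterwards.

Under any of these distributions, the expected regret against any fixed arm is at most $R$. Under $\mathbb P_i$, every arm other than $i$ has mean at least $1/2$ in every round. Comparing with arm $i$ gives

$$
R\ge\sum_{t\le gB}\Delta_t(g)\,\mathbb P_i(I_t\ne i),\qquad i\in\mathcal A_{a,g}. \tag{10}
$$

Note also that $\sum_{t\le gB}\Delta_t(g)=B\varepsilon H_g$.

**Step 1: the cost of information.** We measure the information collected about a group before its deadline by

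$$
X_{a,g}=\sum_{t\le gB}\Delta_t(g)^2\,\mathbb I\{\mathcal A_{a,g}\text{ is observed in round }t\}.
$$

Suppose that the arm played in round $t$ has index $g$. Write $d=d_t(g)$ and $\rho=\rho_t(g)$, so that $2^\rho>d/2$. The observed groups all lie in one chain. Those whose deadlines have not passed have distinct values of $d_t$, each at least $2^\rho$. The contribution of round $t$ to the sum of all the $X_{a,g}$ is therefore at most

$$
\sum_{d'\ge2^\rho}\frac{\varepsilon^2}{d'^2}\le\frac{2\varepsilon^2}{2^\rho}\le4\varepsilon\Delta_t(g).
$$

If the arm is not safe, then $\Delta_t(g)$ is its expected excess loss over a safe arm under $\mathbb P_0$. Such rounds contribute at most $4\varepsilon R$ in expectation. Rounds in which a safe arm is played contribute at most $4\varepsilon\sum_{t\le JB}\Delta_t(J)=4\varepsilon W$. Thus

$$
\sum_{a,g}\mathbb E_0[X_{a,g}]\le4\varepsilon(R+W). \tag{11}
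$$

**Step 2: little information leaves the arm hidden.** Fix a group $\mathcal A_{a,g}$. We claim that for every $t\le gB$,

$$
\frac1n\sum_{i\in\mathcal A_{a,g}}\mathbb P_i(I_t\ne i)\ge\frac12-\frac{\mathbb E_0[X_{a,g}]}\theta. \tag{12}
$$

Call a round $u\le gB$ *counted* if the group is observed in round $u$ and the partial sum defining $X_{a,g}$, up to and including round $u$, is at most $\theta$. Whether $u$ is counted is $\mathcal F_{u-1}$-measurable. The sum of $\Delta_u(g)^2$ over the counted rounds is at most $\theta$.

For $i\in\mathcal A_{a,g}$, define

$$
\Lambda_i=\prod_{u\text{ counted}}\left(\frac{1-2\Delta_u(g)}{1+2\Delta_u(g)}\right)^{2\ell_u(i)-1}.
$$

The event $E=\{X_{a,g}\le\theta\}$ belongs to $\mathcal F_{gB}$. On $E$, every round up to $gB$ that observes the group is counted. Hence, on $E$, the variable $\Lambda_i$ equals the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on $\mathcal F_{gB}$.

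Under $\mathbb P_0$ and given $\mathcal F_{u-1}$, the factors for round $u$ have mean one and are independent across $i$. It follows that

$$
\mathbb E_0[\Lambda_i]=1,\qquad \mathbb E_0[\Lambda_i\Lambda_{i'}]=1\quad(i\ne i').
$$

With $\Delta=\Delta_u(g)\le1/4$, the factor for a counted round has conditional second moment

$$
1+\frac{4\Delta^2}{1/4-\Delta^2}\le e^{22\Delta^2}.
$$

The squared partial product, multiplied by $\exp(-22\sum\Delta_u(g)^2)$ with the sum over the rounds counted so far, is therefore a supermartingale. This gives $\mathbb E_0[\Lambda_i^2]\le e^{22\theta}=\sqrt n$.

Consequently, $\bar\Lambda=\frac1n\sum_i\Lambda_i$ has variance at most $n^{-1/2}$, and so $\mathbb E_0|\bar\Lambda-1|\le n^{-1/4}$. Since only one arm is played in round $t$, we also have

$$
\frac1n\,\mathbb E_0\Big[\sum_i\Lambda_i\,\mathbb I\{I_t=i\}\Big]\le\frac1n\Big(\sum_i\mathbb E_0[\Lambda_i^2]\Big)^{1/2}\le n^{-1/4}.
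$$

Changing measure on the events $E\cap\{I_t\ne i\}$ now gives

$$
\begin{aligned}
\frac1n\sum_i\mathbb P_i(I_t\ne i)
&\ge\frac1n\sum_i\mathbb E_0\big[\Lambda_i\,\mathbb I_E\,\mathbb I\{I_t\ne i\}\big]\\
&\ge\mathbb E_0[\bar\Lambda\,\mathbb I_E]-n^{-1/4}\\
&\ge\mathbb P_0(E)-2n^{-1/4}.
\end{aligned}
$$

Markov's inequality and $n\ge256$ yield (12).

**Step 3: combining the bounds.** Average (10) over the arms of a group and apply (12). This gives

$$
R\ge B\varepsilon H_g\Big(\frac12-\frac{\mathbb E_0[X_{a,g}]}\theta\Big).
$$

Since $H_g\ge(g/J)H_J$, we have $\sum_gH_g\ge JH_J/2$. Summing over all $\alpha J$ groups, and using $H_g\le H_J$ and (11), we obtain

$$
\alpha JR\ge W\Big(\frac{\alpha J}4-\frac{4\varepsilon(R+W)}\theta\Big).
$$

If $R\le W$, then $4\varepsilon(R+W)\le8B\varepsilon^2H_J\le\alpha J\theta/8$, and hence $R\ge W/8$. The same conclusion is immediate if $R>W$.

Finally, $B\ge T/(2J)$ gives

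$$
R\ge\frac W8\ge\frac1{64}\min\Big\{\frac{TH_J}J,\ \sqrt{\frac{\alpha TH_J\ln n}{88}}\Big\}.
$$

Since $64\sqrt{88}<601$, the lemma follows. ∎

#### A.2.2 Proof of Theorem 4.1

Let $\kappa=K/\alpha$, and let $\mu$ be the value for the setting under consideration.

*Case $\kappa<2^{17}$.* Here $\mu\le\lambda<13$, so a lower bound of order $\min\{T,\sqrt{\alpha T}\}$ suffices. Take a disjoint union of $\alpha$ nonempty cliques with self-loops. This graph has $\operatorname{mas}(G)=\alpha\le m$.

If $\alpha\ge2$, give all arms of a clique the same loss. The problem becomes an $\alpha$-armed bandit, for which every algorithm has worst-case regret at least $\frac1{20}\min\{T,\sqrt{\alpha T}\}$ (Auer et al., 2002, Theorem 5.1).

If $\alpha=1$, use independent fair Bernoulli losses. The learner has expected loss $T/2$. By Khintchine's inequality, the better of any two arms has expected loss $T/2-\Omega(\sqrt T)$.

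*Case $\kappa\ge2^{17}$.* Let $b=m/\alpha$ in the fixed setting and $b=2^{m/\alpha-1}$ in the time-varying setting. Choose

$$
n=\big\lfloor\sqrt{\kappa/2}\big\rfloor,\qquad
J=\Big\lfloor\min\big\{b,\sqrt{\kappa/2},\sqrt\tau\big\}\Big\rfloor.
$$

Then $n\ge256$, $1\le J\le T$ and $\alpha Jn\le K/2$, so Lemma 4.2 applies. Since $J\le b$, the relevant graph or sequence lies in $\mathcal G(K,\alpha,m)$. Moreover, $n\ge\sqrt\kappa/2\ge(e\kappa)^{1/3}$, so $\ln n\ge\lambda/3$.

We next show that $\mu\le4H_J$. We have $H_J\ge\max\{1,\ln(J+1)\}$, and $J+1$ exceeds one of the three terms in the minimum.

- If $J+1>\sqrt\tau$, then $\mu\le\ln(e\tau)\le1+2H_J$.
- If $J+1>\sqrt{\kappa/2}$, then $\mu\le\lambda\le1+\ln2+2H_J$.
- If $J+1>b$, then $\mu\le1+H_J$ in the fixed setting and $\mu\le1+H_J/\ln2$ in the time-varying setting.

Each of these bounds is at most $4H_J$.

If $T\le\alpha\lambda$, then $\tau=J=\mu=1$, and Lemma 4.2 gives a lower bound of order $T$. Otherwise, $T/J\ge T/\sqrt\tau=\sqrt{\alpha T\lambda}$. Both terms in the minimum of Lemma 4.2 are then at least $\sqrt{\alpha T\lambda\mu/12}$. ∎

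#### A.2.3 Proof of Corollary 4.3

Take $m=K$, so that $\mu=\min\{\lambda,\ln(e\tau)\}$ in both settings. Since $T\ge K\ge\alpha\lambda$, we have $\tau=T/(\alpha\lambda)$ and

$$
\ln(e\tau)\ge\lambda-\ln\lambda\ge\lambda/2.
$$

Thus $\lambda/2\le\mu\le\lambda$. Also, $\mu\le\ln(e\tau)\le\tau$ implies $\sqrt{\alpha T\lambda\mu}\le T$. The first claim now follows from Theorems 3.1, 3.4 and 4.1.

The one-sided graph belongs to $\mathcal G(K,1,K)$, so Theorem 3.4 gives the upper bound in the second claim. For $\alpha=1$, the fixed graph in the proof of Theorem 4.1 is either complete or a single chain. When its arms are ordered by index, it contains the one-sided graph as a subgraph. Removing edges cannot decrease the minimax regret, which gives the lower bound. ∎
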